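# Tight Bounds on the Robust Memorization Capacity of Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput et al. (2021) showed that a threshold network with $\widetilde O(\sqrt n+1/\delta)$ neurons can fit any labeling of $n$ points that are $\delta$-separated in the unit ball of $\mathbb R^d$. We require each label to hold on a whole ball of radius $\rho\delta/2$, and determine what this costs. Up to logarithmic factors, the optimal number of weights is $n+d/\delta+\rho^2nd$ for all $\rho\le0.99$. For $\rho$ below an inverse polylogarithm, the optimal number of neurons is
$$\sqrt n+\frac1\delta+\min\Big\{\rho^2n,\ \rho\sqrt{nd}+\frac{\rho^2d}{\delta}\Big\}.$$
This also determines, up to logarithmic factors, the largest radius that a given number of neurons can guarantee. The lower bounds allow any depth and arbitrary real weights. We further find the bit complexity of robust memorization by any model, including its leading constant. In high dimension it is $(1+o(1))\frac{nd}{2}\log_2\frac1{1-\rho^2}$.

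## 1 Introduction

Baum (1988) asked whether depth lets a threshold network memorize $n$ points with about $\sqrt n$ neurons. Vershynin (2020) showed that it does when the points are at distance at least $\delta$ from each other, with an overhead exponential in $1/\delta^2$. Rajput, Sreenivasan, Papailiopoulos and Karbasi (2021) reduced the overhead to $\widetilde O(1/\delta)$. They also related memorization to the separation of points by hyperplanes, and showed that about $n$ bits are necessary and sufficient for an unrestricted model.

These theorems concern the $n$ data points only. The network of Rajput et al. passes its first layer through a random linear code, so a single flipped neuron can destroy the output. Yet separation leaves room for much more, since balls of any radius below $\delta/2$ around the points are disjoint. We ask how large a network must be to memorize these balls. The radius is written as $r=\rho\delta/2$.

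**Theorem (Informal).** *Robust memorization by threshold networks takes $\widetilde\Theta(n+d/\delta+\rho^2nd)$ weights. Once the number $N$ of neurons exceeds $\sqrt n+1/\delta$ by a polylogarithmic factor, the best ratio that can be guaranteed is*
$$\rho=\widetilde\Theta\left(\min\left\{1,\ \sqrt{\frac Nn}+\min\Big\{\frac{N}{\sqrt{nd}},\sqrt{\frac{N\delta}{d}}\Big\}\right\}\right).\tag{1}$$

In particular, the neuron count of Rajput et al. already suffices for $\rho=n^{-1/4}$ in every dimension. The table compares the bounds, with logarithmic factors omitted.

| Reference | Ratio | # Neurons | # Weights |
|---|---|---|---|
| Vershynin (2020) | $0$ | $e^{1/\delta^2}+\sqrt n$ | $e^{1/\delta^2}(d+\sqrt n)+n$ |
| Rajput et al. (2021) | $0$ | $\sqrt n+1/\delta$ | $n+d/\delta$ |
| **Theorem 1(a)** | $\rho\le0.99$ | $\sqrt n+1/\delta+\rho^2n$ | $n+d/\delta+\rho^2nd$ |
| **Theorem 1(b)** | $\rho\le1/\mathrm{polylog}$ | $\sqrt n+1/\delta+\rho\sqrt{nd}+\rho^2d/\delta$ | not optimized |
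| **Theorem 2** (lower bound) | $\rho\le0.99$ | minimum of the previous two rows | $n+d/\delta+\rho^2nd$ |

When the model is unrestricted, we obtain the leading constant as well.

**Theorem (Informal).** *If $n\to\infty$ and $\rho^2d$ is more than polylogarithmic, then $(1+o(1))\frac{nd}2\log_2\frac1{1-\rho^2}$ bits are necessary and sufficient to robustly memorize every $\delta$-separated dataset.*

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results on networks. Sections 5, 6 and 7 discuss the constructions, the bit complexity and the network lower bounds. Section 8 concludes. Complete proofs are in the appendix.

## 2 Related works

**Memorization with threshold activation.** Baum (1988) memorized points in general position with $\lceil n/d\rceil$ hidden neurons. The works of Vershynin (2020) and Rajput et al. (2021) are the closest to ours, and both have $\rho=0$. From the latter we take the problem setting and the implementation of linear codes by threshold neurons.

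**Robust memorization with ReLU activation.** Egosi et al. (2025) related width to robustness through a robust Johnson–Lindenstrauss lemma. Kim et al. (2025) gave ReLU networks with $\widetilde O(nd^2\rho^4)$ parameters, apart from the input connections, for $\rho\gtrsim d^{-1/2}$. They also showed that the first layer needs width $\rho^2\min\{n-1,d\}$. A polynomial gap remains between their upper and lower parameter bounds. Their main results count all entries of the weight matrices and do not depend on $\delta$. For threshold networks $\delta$ does matter, and the first layer needs width about $1/\delta+\rho^2\min\{n,d/\delta\}$.

**The law of robustness.** Bubeck and Sellke (2021) used isoperimetry to show that a model with $p$ polynomially bounded parameters that fits noisy random data has Lipschitz constant $\widetilde\Omega(\sqrt{nd/p})$. They noted that bump functions attain this order on random data. This is the origin of the scale $\rho^2nd$. Von Berg et al. (2026) treat discontinuous classifiers, and Shmalo (2026) removes the weight bound for two-layer networks with continuous piecewise linear activations. Our upper bounds apply to all separated datasets, and our bit bounds identify the constant.

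**Tools.** We use Bloom filters (Bloom, 1970), exponential shifts as in padded decompositions (Bartal, 1996), and quantized projections (Datar et al., 2004). Other borrowed results and ideas are credited where they appear.

## 3 Preliminaries

A threshold network is a layered feedforward network with activation $\sigma(t)=\mathbf 1_{t\ge0}$ and one output. Only its first layer reads the input. An *architecture* specifies the neurons and the connections between consecutive layers, which may be sparse. Its number of *weights* counts the connections and the biases.

**Definition 1.** A dataset is *$\delta$-separated* if $\|x_i\|\le1$ for all $i$, and $D_{ij}:=\|x_i-x_j\|\ge\delta$ for all $i\ne j$.

**Definition 2.** Let $r=\rho\delta/2$. A class of functions $\mathbb R^d\to\{0,1\}$ is a *$\rho$-robust memorizer* if the following holds. For every $\delta$-separated dataset of at most $n$ points and all labels $y_i\in\{0,1\}$, some function in the class equals $y_i$ on the closed ball $B(x_i,r)$ for every $i$.

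An architecture is identified with the class of functions it can compute. Thus the weights may depend on the data, but the architecture may not.

**Notation.** Throughout, $n\ge2$, $0<\delta\le1$ and $0\le\rho\le0.99$. Put $\Lambda=\log_2(2nd/\delta)$. A tilde hides a fixed power of $\Lambda$. The letters $c,C$ denote positive absolute constants, and $P_E$ is the orthogonal projection onto a subspace $E$.

## 4 Main results

Define
$$N_\star=\sqrt n+\frac1\delta+\min\Big\{\rho^2n,\ \rho\sqrt{nd}+\frac{\rho^2d}\delta\Big\},\qquad W_\star=n+\frac d\delta+\rho^2nd .$$

**Theorem 1.** *There are $\rho$-robust memorizers among threshold architectures of depth $\widetilde O(1)$ with the following sizes.*

*(a) For every $\rho\le0.99$: $\widetilde O(\sqrt n+1/\delta+\rho^2n)$ neurons and $\widetilde O(W_\star)$ weights.*

*(b) For $\rho\le c\Lambda^{-3/2}$: $\widetilde O(\sqrt n+1/\delta+\rho\sqrt{nd}+\rho^2d/\delta)$ neurons.*

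**Theorem 2.** *Let $\delta\le1/10$ and $1/\delta\le n\le e^{cd}$. Every threshold architecture that is a $\rho$-robust memorizer has $\widetilde\Omega(N_\star)$ neurons and $\widetilde\Omega(W_\star)$ weights. No restriction is placed on its depth or on the size or precision of its weights.*

**Corollary 1.** *Under the assumptions of Theorem 2, let $N\ge\Lambda^C(\sqrt n+1/\delta)$. The supremum of the ratios attainable with at most $N$ neurons is given by (1).*

Indeed, solving $N=\widetilde\Omega(N_\star)$ for $\rho$ gives one direction. For the other, divide the expression in (1) by a large fixed power of $\Lambda$ and use the better part of Theorem 1. The division also ensures the condition in part (b).

## 5 Robust memorization with threshold networks

We outline Theorem 1(a) for small $\rho$. A random hyperplane has margin of order $1/\sqrt d$ at a typical point. A dimension-free guarantee therefore calls for hyperplanes chosen from the data.

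**Step 1: Splitting many pairs with one hyperplane.** We show that any $n$ pairs can be split with margin $\Omega(\delta/\sqrt s)$ by $\widetilde O(n/s+1/\delta)$ hyperplanes. If a subspace of dimension $2s$ sees many of the pairs, we cut along a random direction in it. Otherwise we find about $s$ pairs that can be treated independently of each other, and one direction splits them all.

**Step 2: Generating stable binary representations.** We group the points by a short signature, match the points within each group, and split the matched pairs. Each point appends to its signature the index of the first firing neuron among those assigned to its group. This halves every group. Random exponential biases make the index likely to be constant on the whole ball around a point, even if many other neurons change there.

**Step 3: Reading the labels.** After $\lceil\log_2n\rceil$ rounds the signatures are distinct. Bloom filters recover the labels with $\widetilde O(\sqrt n)$ neurons. A majority vote over independent copies is then correct on all the balls.

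For large $\rho$ we find the nearest data point by elimination. For part (b), we compute about $1+\rho^2d$ signatures, of which a perturbation can change at most a quarter. Each neuron of the last hidden layer pools all of them.

## 6 Bit complexity of robust memorization

Let $\mathrm{Bits}(n,d,\delta,\rho)$ be the minimum of $\log_2|\mathcal H|$ over all $\rho$-robust memorizers $\mathcal H$.

**Theorem 3.** *Let $n\ge3$ and suppose that $\zeta:=C\sqrt{(\log n)/d}\le1/2$. Then*
$$\mathrm{Bits}\ge d\Big\lfloor\frac{n-1}2\Big\rfloor\log_2\frac1{1-(1-\zeta)\rho^2}-1 .$$

**Theorem 4.** *For all parameters,*
$$\mathrm{Bits}\le\frac{(n-1)d}2\log_2\frac1{1-\rho^2}+\widetilde O\big(n+n\rho\sqrt d\big).$$

**Corollary 2.** *For odd $n$,*
$$\mathrm{Bits}=\frac{(n-1)d}2\log_2\frac1{1-\rho^2}\pm\widetilde O\big(n+n\rho\sqrt d\big).$$
*For either parity, if $n\to\infty$ and $\rho^2d/\Lambda^C\to\infty$, then $\mathrm{Bits}=(1+o(1))\frac{nd}2\log_2\frac1{1-\rho^2}$.*

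To deduce this, note that the factor $1-\zeta$ costs $O(nd\zeta\rho^2)$ bits. If $\zeta>1/2$, the main term is itself $\widetilde O(n)$.

The lower bound makes the positive points sum to zero. This allows the Blaschke–Santaló inequality to replace isoperimetry, which is the source of the sharp constant.

The upper bound stores a noisy copy of the dataset by random coding, as in Shannon's treatment of a Gaussian source. The noise must be small between nearby points and must still have large entropy. We take it to be a Gaussian free field on a sparse graph that maximizes a determinant.

## 7 Lower bound construction

There are two obstructions beyond those present at $\rho=0$. The first is the law of robustness. Since the weights are arbitrary reals, we cannot discretize them. Instead we show that $\widetilde O(W)$ bits determine the output of a network with $W$ weights on a known half of a fine net of the sphere. That is enough for concentration of measure to apply.

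The second obstruction is geometric. A *cell* of affine functions $\ell_1,\dots,\ell_m$ is a level set of $x\mapsto(\sigma(\ell_j(x)))_j$. No cell of the first layer may meet two balls with different labels.

**Theorem 5.** *Under the assumptions of Theorem 2, there is a labeled $\delta$-separated dataset of at most $n$ points with the following property. If no cell of $\ell_1,\dots,\ell_m$ meets two balls $B(x_i,r)$ with different labels, then*
$$m\ge c\Big(\frac1\delta+\frac{\rho^2}{\Lambda}\min\Big\{n,\frac d\delta\Big\}\Big).$$

The hard dataset consists of random close pairs. Only about $m\delta$ independent hyperplanes pass near a typical pair. Unless their number is of order $\rho^2d$, one can move parallel to all of them from one ball into the other.

## 8 Conclusion

We have determined the number of weights needed for robust memorization, and the radius attainable with a given number of neurons, up to logarithmic factors. We have also found the bit complexity to leading order. One range remains open for the neuron count at a prescribed radius: we do not know whether Theorem 1(b) extends to $\rho>c\Lambda^{-3/2}$, and in particular to constant $\rho$.

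## References

- S. Artstein-Avidan, B. Klartag, V. Milman. The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 2004.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- E. Baum, D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.
- J. von Berg, A. Fono, M. Datres, S. Maskey, G. Kutyniok. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806, 2026.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.
- M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
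- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.
- A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.*, 2018.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. *NeurIPS*, 2020.
- Y. Kim, C. Moon, C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- J. Lehec. A direct proof of the functional Santaló inequality. *C. R. Math.*, 2009.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
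- S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724, 2021.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- C. Thompson. Generalized connection networks for parallel processor intercommunication. *IEEE Trans. Comput.*, 1978.
- M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.
- R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM J. Math. Data Sci.*, 2020.

## Appendix A. Proof of Theorem 1

We let connections between neurons skip layers. Since the depth is $\widetilde O(1)$, replacing them by chains of copying neurons costs a factor $\widetilde O(1)$.

A *hash unit* with range $2^p$ applies a uniformly random $\mathbb F_2$-linear map into $\{0,1\}^p$ and outputs the one-hot encoding of the result. Two distinct strings collide with probability $2^{-p}$. The map is computed by XOR trees, as in Rajput et al. (2021), and the encoding by AND neurons. For inputs of length $\widetilde O(1)$ and $p=O(\Lambda)$, the unit has $\widetilde O(2^p)$ neurons and weights.

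We need three lemmas. The first two are proved in Section A.4.

**Lemma 1.** *Let $s\ge1$ be an integer and $\gamma=\delta/(80\sqrt s)$. Say that a 1-Lipschitz affine function* splits *a pair if it is at least $\gamma$ at one point and at most $-\gamma$ at the other. Given at most $n$ pairs from a $\delta$-separated dataset, there are $O(\Lambda(n/s+1/\delta))$ such functions that together split all the pairs.*

**Lemma 2.** *Let $Z$ be a set of at most $n$ binary strings of a common length $\widetilde O(1)$. Let $S_1,\dots,S_T\subseteq Z$ have size at most $M$, where $M\ge1$ and $\log(MT)=O(\Lambda)$. Their indicators on $Z$ can be computed with $\widetilde O(T+\sqrt{MT})$ neurons, $\widetilde O(MT)$ weights and depth $\widetilde O(1)$. The architecture does not depend on the sets.*

**Lemma 3 (Thorup and Zwick, 2005).** *Let $\kappa=2\lceil\log_2n\rceil$. For every metric $D$ on $[n]$ there are sets $H_i\subseteq[n]$ with $\sum_i|H_i|=O(n\log n)$ such that any $i\ne j$ have a common element $a\in H_i\cap H_j$ with $D_{ia}+D_{ja}\le\kappa D_{ij}$.*

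Here $H_i$ consists of the bunch and the pivots of $i$ in their oracle with $\lceil\log_2n\rceil$ levels.

### A.1 Part (a) for $\rho\le c_0\Lambda^{-2}$

The constant $c_0$ is chosen below. We may assume $\rho>0$, since a tiny positive ratio gives the same bounds as $\rho=0$.

**Step 1: The rounds.** Put $s=\lfloor c_0^2/(\rho^2\Lambda^4)\rfloor\ge1$. Let $m=\widetilde O(\rho^2n+1/\delta)$ be twice the bound in Lemma 1, so that we may include the negative of every function.

We build a signature $z(x)$ in $R=\lceil\log_2n\rceil$ rounds, starting from a constant. A *group* is the set of data points with a given current signature.

In each round, match the points within each group, leaving at most one unmatched. Apply Lemma 1 to all the matched pairs. For each pair, choose a splitting function with its sign such that it is positive on at most half of the pair's group. Assign this function to the group.

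There are at most $n$ assignments. By duplicating functions and padding, we obtain a list $\ell_1,\dots,\ell_{2m}$ in which each entry is assigned to at most $\lceil n/m\rceil$ groups. Add the first-layer neurons
$$\sigma(\ell_t(x)+\xi_t-\gamma),\qquad t\in[2m],$$
where the $\xi_t$ are fresh independent exponential variables of rate $\lambda=C_1\Lambda/\gamma$. Append to $z(x)$ the least $t$ that is assigned to the group with signature $z(x)$ and whose neuron fires. Append $0$ if there is no such $t$.

To implement this, use Lemma 2 to find which indices are assigned to the current signature. Take the AND of each answer with the corresponding first-layer output. Then find the least active index with a binary tree of $\widetilde O(m)$ Boolean gates of bounded fan-in. The circuit is correct whenever $z(x)$ is the signature of a data point, which is all we use. A round costs $\widetilde O(m+\sqrt n)$ neurons and $\widetilde O(md+n)$ weights.

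**Step 2: The signatures are distinct.** For large $C_1$, all the variables $\xi_t$ in all rounds are below $\gamma$ with probability at least $7/8$. Suppose this happens.

Neuron $t$ then fires only where $\ell_t>0$. Hence at most half of a group appends any given $t\ne0$. In every matched pair, one point has an assigned function of value at least $\gamma$, and so does not append $0$. A group of size $g$ therefore breaks into groups of size at most $\lceil g/2\rceil$, and after $R$ rounds all groups are singletons.

Lemma 2 with $T=1$ and $M=n$ maps the final signatures to the labels. If the signatures are not distinct, choose this last part arbitrarily.

**Step 3: The signatures are stable.** Fix $i$. Condition on the earlier rounds, and suppose the current signature is constant on $B(x_i,r)$. Reveal the $\xi_t$ assigned to its group in increasing order of $t$, stopping at the first index with
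$$\ell_t(x_i)+r+\xi_t\ge\gamma .$$
The earlier assigned neurons are off on the whole ball. If we never stop, the whole ball appends $0$. If we stop at $t$, memorylessness gives $\ell_t(x_i)-r+\xi_t\ge\gamma$ with conditional probability at least $e^{-2\lambda r}$. In that case the whole ball appends $t$.

The final signature is therefore constant on $B(x_i,r)$ except with probability
$$2R\lambda r\le80C_1\Lambda^2\rho\sqrt s\le80C_1c_0\le1/8,$$
for small $c_0$.

**Step 4: Voting.** For each $i$, the random network is correct on all of $B(x_i,r)$ with probability at least $3/4$. Take the majority of $O(\Lambda)$ independent copies. Hoeffding's inequality and a union bound over $i$ show that some outcome is correct on all the balls. The size is as claimed. ∎

### A.2 Part (a) for $\rho>c_0\Lambda^{-2}$

Here it suffices to use $\widetilde O(n)$ neurons and $\widetilde O(nd)$ weights. Take the sets of Lemma 3 and put $\eta=1/(400\kappa^2)$. Let $\mathcal T$ consist of $0$ and the numbers $\pm\eta\delta^2(1+\eta)^l$, $l=0,1,\dots$, that lie in $[-10,10]$. Then $|\mathcal T|=\widetilde O(1)$, and for every $|q|\le9$ there is $t\in\mathcal T$ with
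$$q<t\le q+\eta\max\{|q|,\delta^2\}.\tag{2}$$

For $a\in H_i$, the function $q_{ia}(x)=\|x-x_i\|^2-\|x-x_a\|^2$ is affine. The first layer compares each $q_{ia}(x)$ with each $t\in\mathcal T$. We *eliminate* $i$ if
$$q_{ja}(x)<t\le q_{ia}(x)\quad\text{for some }j,\ a\in H_i\cap H_j,\ t\in\mathcal T.$$
The output is $1$ if an index with label $1$ survives.

Let $x\in B(x_j,r)$. The index $j$ survives, because $x_j$ is the nearest data point. For $i\ne j$, take $a$ from Lemma 3. Then
$$q_{ia}(x)-q_{ja}(x)\ge D_{ij}^2-2rD_{ij}\ge D_{ij}^2/100,\qquad |q_{ja}(x)|\le\min\{9,\,4\kappa^2D_{ij}^2\}.$$
By (2), $i$ is eliminated. So the output is $y_j$.

Compute once for each $(a,t)$ whether some $j$ with $a\in H_j$ has $q_{ja}(x)<t$. The part after the first layer is then a Boolean circuit with $\widetilde O(n)$ wires. It can be given fan-in two and depth $O(\Lambda)$.

Its wiring depends on the data, so we insert a generalized connector between consecutive levels. This is a fixed graph with $S$ inputs, $S$ outputs, $O(S\log S)$ edges and depth $O(\log S)$ that realizes any assignment of inputs to outputs along disjoint trees (Thompson, 1978). Threshold neurons with weights in $\{0,1\}$ implement it, and $S=\widetilde O(n)$. ∎

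### A.3 Part (b)

Put $k=1+\rho^2d$ and
$$b=\lceil C_3\Lambda\rceil,\qquad Q=\lceil C_2b^2k\rceil,\qquad K=Qb,\qquad\epsilon=\frac1{20b}.$$
We choose $C_2$ large, and then $C_3$ large.

**Step 1: Redundant signatures.** For $t\in[K]$, draw independent $g_t\sim\mathcal N(0,I_d)$ and uniform $\xi_t\in[0,1]$. Put $\psi_t(x)=\langle g_t,x\rangle/\delta+\xi_t$. The first layer compares $\psi_t(x)$ with every integer in $[-2b/\delta,2b/\delta]$.

The next layer writes the number of successful comparisons in binary. Each digit takes one neuron, since any function of this number is an affine function of the nested comparison bits. Dividing $[K]$ into blocks of size $b$ gives signatures $z_1(x),\dots,z_Q(x)$ of length $\widetilde O(1)$.

With positive probability, the following all hold.

1. Each $z_l$ is injective on the dataset. Indeed, all $|\langle g_t,x_i\rangle|\le b$ except with probability $2nKe^{-b^2/2}$. Also, $|\psi_t(x_i)-\psi_t(x_j)|<1$ has probability below $0.7$ for $i\ne j$. The remaining failure probability is thus at most $n^2Q\,0.7^b$.
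2. For every $i$, at most $Q/5$ of the numbers $\psi_t(x_i)$ lie within $\epsilon$ of an integer. This count is binomial with mean $Q/10$, so the failure probability is at most $ne^{-Q/30}$.
3. The matrix with rows $g_t$ has squared operator norm at most $C(d+K)$. This standard Gaussian bound holds with probability at least $0.9$.

Let $\|v\|\le r$. By property 3, the number of $t$ with $|\langle g_t,v\rangle|\ge\epsilon\delta$ is at most
$$100Cb^2\rho^2(d+Qb)\le Q/20.$$
Here we used the choice of $C_2$ and the assumption $\rho\le c\Lambda^{-3/2}$. By property 2, at most $Q/4$ signatures differ between $x_i$ and $x_i+v$.

**Step 2: Pooling.** Let $M=\lceil\sqrt{n/k}\rceil$. Divide the points with label $1$ into $\lceil n/M\rceil$ sets of size at most $M$, some possibly empty. Feed each $z_l$ to an independent hash unit with range between $8M$ and $16M$.

For each set $S$, one neuron counts the indices $l$ at which the hash of $z_l(x)$ equals the hash of $z_l(x_j)$ for some $x_j\in S$. It fires if the count is at least $3Q/4$.

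At $x_i\in S$ the count is $Q$. At a data point outside $S$, it is a sum of independent indicators of mean at most $1/8$. It therefore exceeds $Q/4$ with probability at most $e^{-Q/32}$. Fix hashes for which this happens for no data point and no set.

On $B(x_i,r)$ the count is now at least $3Q/4$ if $x_i\in S$, and at most $Q/2$ otherwise. The OR of these neurons gives the label. The number of neurons is
$$\widetilde O(Q/\delta+QM+n/M)=\widetilde O(k/\delta+\sqrt{nk}),$$
as required. ∎

### A.4 Proof of helper lemmas for Theorem 1

**Proof of Lemma 1.** We remove pairs in stages. Write $u=p-p'$ for a remaining pair $(p,p')$. Say that a subspace $V$ *sees* the pair if $\|P_Vu\|\ge\|u\|/2$.

*Case 1: some $V$ of dimension at most $2s$ sees at least half of the remaining pairs.* Let $g$ be a standard Gaussian vector in $V$. For a pair seen by $V$, the conditions
$$|\langle g,u\rangle|\ge\delta/4,\qquad |\langle g,p\rangle|,\,|\langle g,p'\rangle|\le4,\qquad\|g\|\le5\sqrt s$$
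hold together with probability at least $0.6-0.01-0.08>1/2$. Fix $g$ for which they hold for a quarter of the remaining pairs.

For each such pair, let $t$ be the multiple of $\delta/8$ nearest to the midpoint of the two projections. It lies between them, at distance at least $\delta/16$ from both. Thus $O(1/\delta)$ functions $(\langle g,x\rangle-t)/(5\sqrt s)$ split these pairs.

*Case 2: there is no such subspace.* Sample $s$ remaining pairs independently and uniformly. Let $V_a$ be the linear span of the endpoints of all sampled pairs other than the $a$-th. Call $a$ *good* if $V_a$ does not see the $a$-th pair. Conditionally on the other pairs, this has probability at least $1/2$. Fix a sample with at least $s/2$ good indices. Their pairs are distinct, since a repeated pair is not good.

For good $a$, let $w_a$ be the unit vector along $P_{V_a^\perp}u_a$. It is orthogonal to the endpoints of all the other sampled pairs. Its inner products with $p_a$ and $p_a'$ lie in $[-1,1]$ and differ by at least $\delta/2$. So there is $t_a$ between them, at distance at least $\delta/8$ from both, with $|t_a|\ge\delta/8$. Choose $c_a\in[1,2)$ such that $c_a|t_a|$ is an integer power of two.

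Averaging over signs gives a vector
$$w=\sum_{a\text{ good}}\pm c_aw_a\quad\text{with}\quad\|w\|^2\le4s .$$
On the $a$-th pair, $\langle w,\cdot\rangle=\pm c_a\langle w_a,\cdot\rangle$. Hence the $O(\Lambda)$ functions $(\langle w,x\rangle\pm2^j)/(2\sqrt s)$ with $\delta/8\le2^j\le2$ split all the good pairs.

Case 1 occurs $O(\log n)$ times and Case 2 at most $2n/s$ times. This gives the stated count. ∎

**Proof of Lemma 2.** Divide each $S_t$ into $p=\lceil\sqrt{M/T}\rceil$ pieces of size at most $M'=\lceil M/p\rceil$. Use $\lceil\log_2(2npT)\rceil$ independent hash units with range between $2M'$ and $4M'$.

For each piece, one neuron tests whether, in every unit, the hash of the input belongs to the image of the piece. Members always pass. A given nonmember passes with probability at most $1/(2npT)$. So some choice of hashes makes every test correct on $Z$. An OR over the pieces of $S_t$ gives its indicator.

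There are $\widetilde O(M'+pT)=\widetilde O(T+\sqrt{MT})$ neurons and $\widetilde O(M'pT)=\widetilde O(MT)$ weights. ∎

## Appendix B. Proof of Theorem 2 and Theorem 5

### B.1 Proof of Theorem 5

Consider the points $j\delta e_1$, $0\le j<\lfloor1/\delta\rfloor$, with alternating labels. They force $m\ge\lfloor1/\delta\rfloor-1$, because each $\sigma(\ell_j)$ changes at most once along a line. This proves the theorem if $\rho^2d\le C$.

Assume now that $\rho^2d>C$. It suffices to rule out
$$m=\Big\lfloor\frac{c\rho^2}\Lambda\min\Big\{n,\frac d\delta\Big\}\Big\rfloor$$
when this number is at least $1$. We then take the better of the two datasets.

**Step 1: The dataset.** Draw $\lfloor n/2\rfloor$ independent pairs $(x,x+u)$ with labels $(0,1)$, where
$$x\sim\mathcal N\big(0,\tfrac1{16d}I\big),\qquad u\sim\mathcal N\big(0,\tfrac{4\delta^2}dI\big)$$
are independent. Every point has coordinate variance at most $1/(4d)$. Every difference of two points has coordinate variance at least $4\delta^2/d$. Since $n\le e^{cd}$, chi-square tail bounds show that the dataset is $\delta$-separated with probability at least $1/2$.

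Fix affine functions $\ell_1,\dots,\ell_m$ with unit gradients $a_j$, and put $\eta=r/(100m\sqrt d)$. Call two points *twins* if each $\ell_j$ is either at least $\eta$ at both or at most $-\eta$ at both. We will show that
$$\Pr\big[\text{no point of }B(x,r)\text{ has a twin in }B(x+u,r)\big]\le Ce^{-c\rho^2d}.\tag{3}$$

**Step 2: Few hyperplanes constrain a point.** Put $\tau=C\delta\sqrt{\Lambda/d}$ and $q=\lceil2^{-10}\rho^2d\rceil$. Given a point $p$, start with $E=\{0\}$ and scan $j=1,\dots,m$. If
$$|\ell_j(p)|<\tau\|P_{E^\perp}a_j\|,$$
select $j$ and replace $E$ by the span of $E$ and $a_j$. Since $E$ only grows, the final subspace satisfies
$$|\ell_j(p)|\ge\tau\|P_{E^\perp}a_j\|\quad\text{for all }j.\tag{4}$$

Take $p=x+w$, with $w\sim\mathcal N(0,\frac{r^2}{100d}I)$ independent of $x$. For a fixed subspace $F$, conditionally on $P_Fp$, the variable $\ell_j(p)$ is Gaussian with standard deviation at least $\|P_{F^\perp}a_j\|/(4\sqrt d)$. So the selection inequality with $E=F$ has conditional probability at most $4\tau\sqrt d$. Applying this successively to each possible list of the first $q$ selected indices gives
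$$\Pr[\dim E\ge q]\le\binom mq(4\tau\sqrt d)^q\le\Big(\frac{4em\tau\sqrt d}q\Big)^q\le e^{-q},$$
by the choice of $m$.

By Markov's inequality, outside a set of $x$ of probability $4e^{-q}$ we have $\Pr_w[\dim E\ge q]\le1/4$. We also have $\Pr[\|w\|>r/4]\le0.16$. The bound on the Gaussian density gives $\Pr_w[\min_j|\ell_j(p)|<2\eta]\le0.16$. For each such $x$ we can therefore fix a point $p$ with
$$\|p-x\|\le r/4,\qquad\dim E\le2^{-10}\rho^2d,\qquad\min_j|\ell_j(p)|\ge2\eta .$$

**Step 3: Moving inside the cell.** Let
$$\mathcal K=\{v:\ |\langle a_j,v\rangle|\le|\ell_j(p)|/2\ \text{ for all }j\}.$$
For $v\in\mathcal K$, the points $p$ and $p+v$ are twins.

By (4), Gaussian tail bounds and $\log m\le\Lambda$, we have $P_{E^\perp}u\in\mathcal K$ with probability at least $3/4$. Also $\mathbb E\|P_Eu\|^2\le r^2/64$, so $\|P_Eu\|\le r/4$ with probability at least $3/4$. Thus $\mathrm{dist}(u,\mathcal K)$ has a median at most $r/4$. Gaussian concentration gives
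$$\Pr[\mathrm{dist}(u,\mathcal K)>r/2]\le e^{-c\rho^2d}.$$
If $v\in\mathcal K$ and $\|u-v\|\le r/2$, then $p+v\in B(x+u,r)$. This proves (3).

**Step 4: All arrangements at once.** Only hyperplanes that meet $B(0,2)$ matter. After normalization, their affine functions are approximated within $\eta/2$ on this ball by a family of $(C/\eta)^{d+1}=e^{O(d\Lambda)}$ functions with unit gradients. Twins in $B(0,2)$ for the approximating functions lie in one cell of the original functions.

By (3) and independence, the probability that the dataset is $\delta$-separated and some arrangement separates its balls is at most
$$e^{Cmd\Lambda}\big(Ce^{-c\rho^2d}\big)^{\lfloor n/2\rfloor}<1/2 .$$
Some $\delta$-separated outcome therefore defeats every arrangement. ∎

### B.2 Proof of Theorem 2

Let the architecture have $N$ neurons and $W\ge N$ weights. We may assume $N\le3nd$, since otherwise both bounds hold. Then $\log W=O(\Lambda)$.

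**Step 1: The bounds at $\rho=0$.** Place the alternating dataset of Section B.1 on each coordinate axis in turn. This shows that every input coordinate is connected to $\Omega(1/\delta)$ neurons. So $N=\Omega(1/\delta)$ and $W=\Omega(d/\delta)$.

By a volume argument, the unit ball in the first $d_0=\lceil\log_2n\rceil$ coordinates contains $n$ points at mutual distance at least $1/2$. The network shatters them, and at most $W'=\min\{W,N(N+d_0+1)\}$ weights affect its values there. A threshold network with $W'$ weights and $N$ neurons has VC dimension $O(W'\log(eN))$ (Baum and Haussler, 1989). Hence $W=\widetilde\Omega(n)$ and $N=\widetilde\Omega(\sqrt n)$.

This proves the theorem if $\rho^2d\le C$, so assume otherwise.

**Step 2: A short record of the network.** We use Theorem 2.6 of Braverman et al. (2019). It states that, for a finite $U\subset\mathbb R^w$, there is a family of $(w/\epsilon)^{O(w)}$ subsets, called containers, with the following property. Every intersection of $U$ with a halfspace lies in a container that has at most $\epsilon|U|$ additional points.

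The same holds for multisets, because a small perturbation makes the points distinct and preserves each of the finitely many halfspace dichotomies. Composing such approximations is also an idea of Haghtalab et al. (2020).

Partition the sphere of radius $\delta$ into finitely many regions of equal measure and diameter at most $r/2$. Let $\Omega$ contain one point from each region. Fix the weights and process the neurons layer by layer. We maintain a set $G\subseteq\Omega$, initially $\Omega$, and a *record*. The record determines $G$ and the values on $G$ of all processed neurons.

For the next neuron, the record determines the multiset of its input vectors on $G$. Take a container family for this multiset with $\epsilon=1/(4N)$. Add to the record one container for the points where the neuron fires, and one for the points where it does not. Delete their intersection from $G$. This removes at most $|\Omega|/(2N)$ points. Every remaining point lies in exactly one of the two containers, which determines the neuron's value there.

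A neuron of fan-in $w$ adds $O((w+1)\Lambda)$ bits, so there are $e^{O(W\Lambda)}$ final records. At the end $|G|\ge|\Omega|/2$. Each record thus determines a label $y$ and a set $G_y$ of at least $|\Omega|/4$ points on which every network with that record outputs $y$.

**Step 3: Concentration.** Draw $\lfloor n/2\rfloor$ points of each label independently and uniformly from this sphere. They are $\delta$-separated with probability at least $1/2$.

Suppose a network with a given record memorizes them robustly. Then every point with label $1-y$ is farther than $r/2$ from the union of the regions represented by $G_y$. That union has measure at least $1/4$. By concentration on the sphere, each point does this with probability at most $Ce^{-c\rho^2d}$. Summing over the records gives
$$\tfrac12\le e^{CW\Lambda}\big(Ce^{-c\rho^2d}\big)^{\lfloor n/2\rfloor}.$$
Hence $W=\widetilde\Omega(\rho^2nd)$, which completes the bound on weights.

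**Step 4: Combining the bounds.** Since $W\le N(N+d+1)$, Step 3 gives
$$N=\widetilde\Omega\big(\min\{\rho^2n,\ \rho\sqrt{nd}\}\big).$$
Theorem 5 gives $N=\widetilde\Omega(\min\{\rho^2n,\rho^2d/\delta\})$. Adding these to the bounds of Step 1 yields $N=\widetilde\Omega(N_\star)$. ∎

## Appendix C. Proofs from Section 6

### C.1 Proof of Theorem 3

We use two known inequalities.

- **Functional Santaló** (Artstein-Avidan et al., 2004; Lehec, 2009). Let $f,g\ge0$ be integrable Borel functions on $\mathbb R^d$ with $f(x)g(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $g$ has barycenter $0$, then $\int f\int g\le(2\pi)^d$.
- **Geometric Brascamp–Lieb** (see Barthe, 1998), in Gaussian form. Let $P_i$ be orthogonal projections with $\sum_ic_iP_i=I$ and $c_i>0$, and let $G$ be a centered isotropic Gaussian vector. For Borel $f_i\ge0$, we have $\mathbb E\prod_if_i(P_iG)^{c_i}\le\prod_i(\mathbb Ef_i(P_iG))^{c_i}$.

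The next lemma is in the spirit of the link between the Santaló inequality and concentration for centered measures (Fathi, 2018).

**Lemma 4.** *Let $\mu$ be a centered isotropic Gaussian measure. Let $A_0,A_1\subseteq\{\|x\|^2\le S\}$ be compact sets at distance at least $D$, where $D^2<2S$ and $\mu(A_0)>0$. Then there is $\theta\in\mathbb R^d$ with*
$$\mu(A_0)\int_{A_1}e^{\langle\theta,x\rangle}\,d\mu(x)\le\Big(1-\frac{D^2}{2S}\Big)^d .$$

*Proof.* Rescale so that $\mu$ is standard, and put $t=(1-D^2/(2S))^{-1}$. For $a\in A_1$ and $b\in A_0$, write $s=(\|a\|^2+\|b\|^2)/2\le S$. Then
$$\langle a,b\rangle\le s-D^2/2\le s/t .$$
Let $z$ be the barycenter of $\mu$ restricted to $A_0$. Define
$$f(ta)=\mathbf 1_{A_1}(a)\,e^{-\|a\|^2/2+t\langle z,a\rangle},\qquad g(b-z)=\mathbf 1_{A_0}(b)\,e^{-\|b\|^2/2}.$$
Then $g$ has barycenter $0$ and $f(ta)g(b-z)\le e^{-\langle ta,b-z\rangle}$. The Santaló inequality gives the claim with $\theta=tz$. ∎

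Let $p=\lfloor(n-1)/2\rfloor$. Let $\mu=\mathcal N(0,\varsigma^2I/d)$ with $\varsigma^2=\delta^2/(2-\zeta)$. Let $v_0,\dots,v_p$ be the unit vertices of a centered regular simplex in $\mathbb R^p$, so that
$$\sum_iv_i=0,\qquad\frac p{p+1}\sum_iv_iv_i^\top=I.$$

Let $G$ be a $d\times p$ matrix with independent columns of law $\mu$. The points with label $1$ are $Gv_0,\dots,Gv_p$. Each has law $\mu$, and they sum to zero. The points with label $0$ are $p$ further independent samples from $\mu$.

Every difference of two points has coordinate variance at least $2\varsigma^2/d$. By chi-square tail bounds, with probability at least $1/2$ all distances are at least $\delta$ and all squared norms are at most $S=(1+\zeta/2)\varsigma^2\le1$. Call this event $\mathcal E$.

Fix a model $h$ in a robust memorizer $\mathcal H$. Let $A_y$ be the closure of
$$\{x:\ \|x\|^2\le S,\ h=y\text{ on }B(x,r)\}.$$
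These two sets are at distance at least $D=2r$, and
$$\frac{D^2}{2S}=\rho^2\,\frac{1-\zeta/2}{1+\zeta/2}\ge(1-\zeta)\rho^2 .$$

If $\mu(A_0)=0$, then $h$ succeeds on $\mathcal E$ with probability zero. Otherwise take $\theta$ from Lemma 4. Apply Brascamp–Lieb to the projections $G\mapsto Gv_iv_i^\top$. Since $\sum_iGv_i=0$,
$$\Pr[\text{all }Gv_i\in A_1]=\mathbb E\prod_{i=0}^p\Big(\mathbf 1_{A_1}(Gv_i)\,e^{\langle\theta,Gv_i\rangle}\Big)^{\frac p{p+1}}\le\Big(\int_{A_1}e^{\langle\theta,x\rangle}d\mu\Big)^p .$$

The other $p$ points all lie in $A_0$ with probability $\mu(A_0)^p$, independently. By Lemma 4, the probability that $\mathcal E$ holds and $h$ memorizes the data robustly is at most $(1-(1-\zeta)\rho^2)^{dp}$. Summing over $h$ gives
$$|\mathcal H|\,\big(1-(1-\zeta)\rho^2\big)^{dp}\ge\tfrac12,$$
which is the theorem. ∎

### C.2 Proof of Theorem 4

The number of points and their labels take $O(n)$ bits. It therefore suffices to treat datasets of exactly $n$ points, and to recover $i$ from any $x\in B(x_i,r)$.

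**Step 1: Rounding.** Round all coordinates to multiples of $\delta/(1000d)$, and use $x_i$ and $D_{ij}$ for the rounded data. Each point moves by at most $\epsilon=\delta/(2000\sqrt d)$. The new separation is at least $\delta'=\delta-2\epsilon$, and it is enough to handle the radius $r'=r+\epsilon$. The new ratio satisfies
$$\rho':=2r'/\delta'\le\rho+0.003/\sqrt d<1 .$$

There are $e^{O(nd\Lambda)}$ rounded datasets, and each $D_{ij}^2$ has an exact description of $O(\Lambda)$ bits. If $d\le C\Lambda^3$, store the rounded points in $\widetilde O(n)$ bits and use the nearest one. Otherwise put
$$\zeta=C_4\sqrt{\Lambda/d},\qquad\alpha=\rho'+(2\kappa+4)\zeta,\qquad\beta=\sqrt{1-\alpha^2},\qquad q=\lceil\alpha\sqrt d\rceil,$$
with $\kappa$ as in Lemma 3. Taking $C$ large in terms of $C_4$ ensures $\alpha\le0.995$.

**Step 2: A sparse graph.** Let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, let $e_n=0$, and put $v_{ij}=(e_i-e_j)/D_{ij}$. Choose a multiset $F$ of $M=(q+1)(n-1)$ pairs that maximizes the determinant of
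$$A=\sum_{ij\in F}v_{ij}v_{ij}^\top .$$
The maximum is positive, since $F$ may contain a spanning tree. We claim that
$$v_{ij}^\top A^{-1}v_{ij}\le1/q\quad\text{for all }i\ne j.\tag{5}$$

This follows from the exchange argument of optimal design (see Madan et al., 2019). Let $\tau$ be the left side of (5). Adding the pair $ij$ to $F$ multiplies the determinant by $1+\tau$. For the new matrix $A'$, the $M+1$ numbers $v^\top A'^{-1}v$ sum to $n-1$. Deleting the vector with the smallest of them multiplies the determinant by at least $1-\frac{n-1}{M+1}\ge\frac q{q+1}$. Maximality gives $(1+\tau)\frac q{q+1}\le1$, proving (5).

We store $F$ and the lengths of its pairs in $O(nq\Lambda)$ bits. On the space of tuples $U=(u_1,\dots,u_n)$ in $\mathbb R^d$ with $u_n=0$, they define the Euclidean norm
$$\|U\|_*^2=\frac dq\sum_{ij\in F}\frac{\|u_i-u_j\|^2}{D_{ij}^2}.$$
This space has dimension $\nu=(n-1)d$. Let $\mathbb Q$ be the standard Gaussian measure for this norm.

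The tuple $X=(x_i-x_n)_i$ has $\|X\|_*^2=(1+1/q)\nu$. For $Z=(z_i)_i\sim\mathbb Q$, inequality (5) shows that $z_i-z_j$ is an isotropic Gaussian vector with coordinate variance at most $D_{ij}^2/d$.

**Step 3: Storing a noisy copy.** Call $U$ *good* for the dataset if $Z=(U-\alpha X)/\beta$ satisfies, for all $i,j,a$,
$$\|z_i-z_j\|^2\le(1+\zeta)D_{ij}^2,\qquad|\langle z_i-z_j,\,x_i-x_a\rangle|\le\zeta D_{ij}D_{ia}.\tag{6}$$

Let $\mathbb P$ be the law of $U=\alpha X+\beta Z$ with $Z\sim\mathbb Q$. For large $C_4$, Gaussian tail bounds give $\mathbb P(\text{good})\ge0.9$. The two densities satisfy
$$\ln\frac{d\mathbb P}{d\mathbb Q}(U)=\nu\ln\frac1\beta+\frac{\alpha^2}2\big(\|X\|_*^2-\|Z\|_*^2\big)+\alpha\beta\langle X,Z\rangle_* .$$
Under $\mathbb P$, this has mean $\nu\ln(1/\beta)+\alpha^2\nu/(2q)$ and variance at most $2\alpha^2\nu$. By Chebyshev's inequality, with probability at least $0.9$ it is at most
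$$J=\nu\ln\frac1\beta+\frac{\alpha^2\nu}{2q}+5\alpha\sqrt\nu .$$
Consequently $\mathbb Q(\text{good})\ge0.8\,e^{-J}$.

For each possible stored graph, draw a list of $\lceil Cnd\Lambda e^J\rceil$ independent samples from its measure $\mathbb Q$. By a union bound over the rounded datasets, we can fix these lists so that every dataset has a good tuple in the list of its graph. The lists do not depend on the data. We store the index of a good tuple $U$, which takes $J/\ln2+O(\Lambda)$ bits.

**Step 4: Decoding.** Take the sets $H_i$ of Lemma 3. For each $a\in H_i$, store $a$, the number $D_{ia}^2$, and
$$b_{ia}=\frac\alpha2\|x_i\|^2+\beta\langle z_i,x_a\rangle$$
rounded to the nearest multiple of $\zeta\delta'^2$. By (6) and $z_n=0$, the numbers $b_{ia}$ are bounded by a constant. So this step takes $O(n\Lambda^2)$ bits.

For $i\ne j$, the decoder picks $a\in H_i\cap H_j$ minimizing $D_{ia}+D_{ja}$, with ties broken by index. It sets
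$$\ell_{ij}(x)=\langle u_i-u_j,x\rangle-b_{ia}+b_{ja},$$
so that $\ell_{ji}=-\ell_{ij}$. By (6) and $D_{ia}\le\kappa D_{ij}$,
$$\ell_{ij}(x_i)\ge\frac\alpha2D_{ij}^2+\beta\langle z_i-z_j,x_i-x_a\rangle-\zeta\delta'^2\ge\Big(\frac\alpha2-(\kappa+1)\zeta\Big)D_{ij}^2 .$$

Also by (6),
$$\|u_i-u_j\|^2\le\big(\alpha^2+\beta^2(1+\zeta)+2\alpha\beta\zeta\big)D_{ij}^2\le(1+\zeta)^2D_{ij}^2.$$
Since $r'\le\rho'D_{ij}/2$, every $x\in B(x_i,r')$ satisfies
$$\ell_{ij}(x)\ge\frac{D_{ij}^2}2\big(\alpha-2(\kappa+1)\zeta-(1+\zeta)\rho'\big)>0 .$$
On this ball, $i$ is therefore the unique index with $\ell_{ij}(x)>0$ for all $j\ne i$. The model outputs its label, and outputs $0$ wherever no such index exists.

**Step 5: Counting the bits.** The description has length $J/\ln2+O(nq\Lambda+n\Lambda^2)$. We have $\alpha=\rho+\widetilde O(d^{-1/2})$ and $\alpha\le0.995$. It follows that
$$\nu\log_2\frac1\beta\le\frac\nu2\log_2\frac1{1-\rho^2}+C\nu(\alpha^2-\rho^2)=\frac\nu2\log_2\frac1{1-\rho^2}+\widetilde O\big(n+n\rho\sqrt d\big).$$
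By the choice of $q$, all the other terms are $\widetilde O(n+n\rho\sqrt d)$. ∎
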